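# Exact incentive compatibility via entropic menus: polynomial-time repair of learned auctions and its price

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-item auctions learned from data are usually only approximately Bayesian incentive compatible ($\varepsilon$-BIC). The known general methods for making them exactly BIC take time exponential in the number of items $m$. We give a black-box transformation whose expected running time, number of queries and number of samples are polynomial in $m$, the number of bidders $n$, and $1/\varepsilon$. It applies to additive bidders under downward-closed constraints that admit efficient welfare maximization, and it allows arbitrary correlation among a bidder's values. In the standard multi-item auction it loses $O(m\sqrt{n\varepsilon})$ in revenue and in welfare. The method replaces the menu of the given auction by an entropy-regularized menu, which is exactly truthful and can be evaluated by a random walk. We also prove that any transformation making $q$ oracle calls, with $m/\varepsilon\le q\le e^{cm}$, must lose $\Omega(m\sqrt{\varepsilon/\log q})$ in revenue, even for one bidder. A tunable version of our method matches this trade-off up to a factor $O(\sqrt{\log(m/\varepsilon)})$. Polynomial time therefore costs a factor $\tilde\Theta(\sqrt m)$ in revenue loss compared with exponential time.

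## 1 Introduction

When each bidder has one private number, an allocation rule can be implemented truthfully exactly when its interim allocations are monotone [23]. A rule that fails this test can be repaired by ironing, in polynomial time and from samples of the prior [18].

With several items, near-optimal auctions are increasingly obtained by learning, through empirical optimization [16, 6] or neural networks [13]. These methods typically return auctions in which a bidder may gain some $\varepsilon>0$ by lying. An *$\varepsilon$-BIC-to-BIC transformation* removes that gain at a small cost in revenue. The existing transformations [9, 26, 8] build on the matching technique of [17, 4, 11], which pairs a bidder's report with a surrogate type.

The matching must cover the type space, so its size is exponential in the number of items unless the prior has special symmetry [9]. For the related task of making an arbitrary allocation algorithm BIC while preserving welfare, exponentially many queries are necessary, even for one additive bidder [15]. It has remained unclear whether this barrier persists when the input is already nearly truthful. Gonczarowski and Weinberg [16, Open Problem 1] asked whether polynomially many *samples* suffice, for independent items and with no limit on computation. Cai, Oikonomou, Velegkas and Zhao [8] asked whether a lower bound like that of [15] holds for samples.

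We settle the stronger, computational question. Our contributions are the following.

**(C1)** We introduce the *entropic menu* of an $\varepsilon$-BIC auction. Its utility function is exactly convex, and its demand can be computed with polynomially many queries (Proposition 1).

**(C2)** We show that the virtual bids which clear the market for these menus can be learned in polynomial time, with no assumption on a bidder's type distribution (Proposition 2).

**(C3)** We obtain an $\varepsilon$-BIC-to-BIC transformation with expected running time $\mathrm{poly}(n,m,1/\varepsilon)$ (Theorem 2). It tolerates a mismatch between the true prior and the prior for which the auction was designed. A parameter trades time for revenue.

**(C4)** We prove that, for one bidder, this trade-off is optimal up to the square root of a logarithm (Theorem 3).

**Paper outline:** Section 2 describes the model and earlier transformations. Section 3 defines entropic menus and virtual bids. Section 4 states the main results, and Section 5 applies them. The proofs are in the supplement.

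**Notation:** We write $|\cdot|$ for the Euclidean norm and use natural logarithms. The letters $c,C$ without subscripts denote positive absolute constants. Throughout, $\varepsilon\in(0,1]$, $\eta\in(0,1)$, $k\in\{1,\dots,m\}$ and $Q=[-1,2]^m$. Table 1 fixes the remaining parameters. We have not optimized the exponents.

| Symbol | Value | Meaning |
|---|---|---|
| $\Lambda$ | $100nm/\varepsilon$ | Problem size |
| $\tau$ | $\varepsilon/(k\log\Lambda)$ | Entropic regularization |
| $K$ | $\lceil\Lambda^{37}\rceil$ | Grid resolution |
| $\mu$ | $\Lambda^{-34}$ | Regularization of virtual bids |
| $\delta$ | $\Lambda^{-16}$ | Accuracy of interim allocations |
| $\sigma,\ \gamma$ | $\Lambda^{-6},\ \Lambda^{-2}$ | Width and margin of the final correction |

*Table 1: Parameters of the transformation.*

## 2 Background on Auctions and Transformations

### 2.1 Bayesian Auctions

There are $n$ bidders and $m$ items. Bidder $i$ has a type $v_i\in[0,1]^m$ with law $D_i$. Bidders are independent, so the prior is $D=\prod_iD_i$. The coordinates of one type may be dependent.

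An allocation is a matrix $x$ in a set $\mathcal X\subseteq\{0,1\}^{n\times m}$, and bidder $i$ values it at $\langle v_i,x_i\rangle$. We assume that $\mathcal X$ is downward closed and contains every matrix with a single nonzero entry. We also assume an oracle
$$\mathrm{Opt}(\phi)\in\arg\max_{x\in\mathcal X}\langle\phi,x\rangle,\qquad \phi\in\mathbb R^{n\times m}.$$
In the standard additive auction, the oracle gives each item to the bidder with the largest positive weight. For unit-demand bidders it computes a maximum-weight matching.

A mechanism maps bids to a random allocation in $\mathcal X$ and random payments in $[-m,m]$. Let $\pi_i(v)$ and $P_i(v)$ be the expected allocation and payment of bidder $i$ when she bids $v$ and the other bids follow the prior. We write $\mathrm{Rev}$ and $\mathrm{Wel}$ for expected total payment and expected total value under truthful bidding.

**Definition 1.** A mechanism is *$\varepsilon$-BIC* if, for every $i$ and all $v,v'\in[0,1]^m$,
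$$\langle v,\pi_i(v)\rangle-P_i(v)\ge\langle v,\pi_i(v')\rangle-P_i(v')-\varepsilon .$$
It is *BIC* if this holds with $\varepsilon=0$. It is *individually rational* (IR) if the left side is always nonnegative. It is *ex post IR* if a truthful bidder's realized utility is always nonnegative.

As in [16], the incentive condition covers every type in the cube. An interim allocation can be implemented in a BIC mechanism exactly when it is a subgradient field of a convex function [25].

### 2.2 From Approximate to Exact Incentive Compatibility

**Definition 2.** A *transformation* is a randomized algorithm that receives bids, queries a mechanism $M$ at profiles of its choice, draws samples from the prior, and returns an allocation and payments. The resulting mechanism must be BIC and IR whenever $M$ is $\varepsilon$-BIC and IR.

As in [17, 11, 8], the samples are part of the mechanism's private randomness. We charge unit time for an oracle call, a real arithmetic operation (including $\exp$ and $\log$), and a uniform or Gaussian draw. The closest earlier result is the following.

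**Theorem 1** ([8], Informal Theorem 1). *For downward-closed outcome spaces, valuations in $[0,1]$ and finite type spaces $\mathcal T_i$, there is a transformation with revenue loss $O(n\sqrt\varepsilon)$ and expected running time $\mathrm{poly}(\sum_i|\mathcal T_i|,1/\varepsilon)$.*

Additive values range over $[0,m]$, so in our normalization this loss is $O(n\sqrt{m\varepsilon})$.

#### 2.2.1 Obstacles in High Dimensions

**Choosing from the menu:** Even for one bidder, the classical repair discounts all prices and gives the bidder her exact favorite option. There may be exponentially many options, and $M$ only finds an approximate favorite.

**Clearing the market:** When a bidder changes her choice, she changes the supply left for the others. Matchings prevent this by preserving her entire distribution of reports, which is why they must be so large.

## 3 Entropic Menus and Virtual Bids

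We allow $M$ to be $\varepsilon$-BIC and IR for a *design prior* $D'=\prod_iD_i'$, and assume sample access to both $D$ and $D'$. Let $\rho=\sum_iW_1(D_i,D_i')$, where $W_1$ is the Wasserstein distance with $\ell_1$ cost. Definition 2 is the case $D'=D$.

Let $\pi_i,P_i$ be the interim rules of $M$ under $D'$. For $v,y\in[0,1]^m$ put
$$u_i(v)=\sup_{v'}\{\langle v,\pi_i(v')\rangle-P_i(v')\},\qquad c_i(y)=\max_{v\in[0,1]^m}\{\langle v,y\rangle-u_i(v)\}.$$
We regard $c_i(y)$ as the price of the lottery $y$. Both functions are convex and 1-Lipschitz in $\ell_1$. Since $u_i\ge0$ and $u_i(0)\le m$, the definitions give
$$c_i(\pi_i(v))\le P_i(v),\qquad c_i(0)\le0,\qquad c_i\ge-m.\tag{1}$$

**Lemma 1.** *There is an algorithm that, given $i$ and $y$, runs in time $\Lambda^{O(1)}$ and returns a random number in $[-2m,2m]$ whose mean $\bar c_i(y)$ satisfies $|\bar c_i(y)-c_i(y)|\le\varepsilon$.*

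The function $\bar c_i$ need not be convex. It is deterministic, however, and averaging estimates it to any accuracy.

**Definition 3** (Entropic menu). Let $\mathcal Y=\{0,1/K,\dots,(K-1)/K\}^m$. For $z\in\mathbb R^m$ define
$$G_i(z)=\tau\log\sum_{y\in\mathcal Y}\exp\Big(\frac{\langle z,y\rangle-(1-\eta)\bar c_i(y)}{\tau}\Big).$$
Let $\nu_{i,z}$ be the distribution on $\mathcal Y$ proportional to the summands.

The function $G_i$ is exactly convex, whatever the errors in $\bar c_i$. The discount $1-\eta$ is the device used in [9, 26]. Gibbs distributions are used for truthfulness in [20, 11, 8]. Ours is defined over lotteries, where it is nearly log-concave.

To allocate the items, let $\xi$ be a standard Gaussian $n\times m$ matrix and put
$$W(\phi)=\mathbb E\max_{x\in\mathcal X}\langle\phi+\mu\xi,x\rangle .$$

**Definition 4** (Virtual bids). The maps $\Phi_i\in L^2(D_i;\mathbb R^m)$ jointly minimize
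$$\mathbb E_{v\sim D}\Big[W\big(\Phi_1(v_1),\dots,\Phi_n(v_n)\big)+\sum_i\Big(G_i(v_i-\Phi_i(v_i))+\frac\mu2|\Phi_i(v_i)|^2\Big)\Big].$$
Given these maps, define
$$H_i(\phi)=\mathbb E\big[W(\phi,\Phi_{-i}(v_{-i}))-W(0,\Phi_{-i}(v_{-i}))\big]+\frac\mu2|\phi|^2,$$
$$U_i(v)=\min_{\phi\in\mathbb R^m}\{H_i(\phi)+G_i(v-\phi)\}.$$

The objective is continuous and strongly convex, so it has a unique minimizer. Optimizing over one component shows that $\Phi_i(v)$ attains the minimum defining $U_i(v)$ for $D_i$-almost every $v$. We use this minimizer to extend $\Phi_i$ to all $v\in\mathbb R^m$. Then
$$\nabla H_i(\Phi_i(v))=\nabla G_i(v-\Phi_i(v))=\nabla U_i(v).\tag{2}$$

Equation (2) says that supply equals demand, up to the term $\mu\Phi_i(v)$. Maximizing virtual welfare is the standard way to implement interim allocations [7]. Here the virtual bids are functions on a continuum, and we evaluate them at only polynomially many points.

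## 4 Properties of the Transformation

### 4.1 Evaluation of Menus and Virtual Bids

**Proposition 1.** *Let $\Delta=39m\varepsilon/k$.*

*(a) The gradient $\nabla G_i(z)$ is the mean of $\nu_{i,z}$, and it is $\Lambda^3$-Lipschitz in $z$.*

*(b) For every $z$, with $y=\nabla G_i(z)$,*
$$-\varepsilon\le G_i(z)\le\langle z,y\rangle-(1-\eta)c_i(y)+\Delta .$$

*(c) If $\|z\|_\infty\le3/\mu$, then $G_i(z)\ge\langle z,\pi\rangle-(1-\eta)c_i(\pi)-2\varepsilon$ for all $\pi\in[0,1]^m$.*

*(d) If $\|z\|_\infty\le3/\mu$, then $\nu_{i,z}$ can be sampled to total variation error $\zeta$ in time $\Lambda^{O(k)}\zeta^{-O(1)}$.*

Part (d) follows the approach of Applegate and Kannan [1]. Infimal convolution preserves convexity and smoothness, so (a) implies that $U_i$ is convex with a $\Lambda^3$-Lipschitz gradient.

**Proposition 2.** *There is a randomized allocation rule $A:Q^n\to\mathcal X$, running in time $\Lambda^{O(k)}$, whose interim allocations $a_i$ under $D$ satisfy*
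$$\|a_i(v)-\nabla U_i(v)\|_\infty\le\delta\qquad\text{for all }i\text{ and all }v\in Q.$$

The proof runs stochastic gradient descent on the functions $\Phi_i$. Stochastic optimization of dual potentials [14] and the use of strong convexity to avoid the curse of dimensionality [24] are ideas from entropic optimal transport. We also need accuracy at every type, including types outside the support of the prior.

### 4.2 Exact Incentive Compatibility in Polynomial Time

**Theorem 2.** *Let $M$ be $\varepsilon$-BIC and IR for $D'$. Given query access to $M$ and $\mathrm{Opt}$, and sample access to $D$ and $D'$, one can run a mechanism $M^*$ that is exactly BIC for $D$, is ex post IR, and has nonnegative interim payments. Its expected running time on every bid profile is $\Lambda^{O(k)}$, and*
$$\mathrm{Rev}(M^*,D)\ge(1-\eta)\,\mathrm{Rev}(M,D')-\frac{44nm\varepsilon/k+2\rho}{\eta},$$
$$\mathrm{Wel}(M^*,D)\ge\mathrm{Wel}(M,D')-\frac{44nm\varepsilon/k+2\rho}{\eta}.$$

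For $k=1$ the running time is polynomial. For $k=m$ and $\rho=0$ we recover, up to a constant in the error term, the guarantee $(1-\eta)(\mathrm{Rev}-n\varepsilon/\eta)$ of the exponential-time transformation in [26]. Theorem 1 covers more general valuations, but its running time is exponential in $m$ even when each item has only two possible values.

**Remark.** Incentive compatibility holds with no failure probability. The estimation errors are included in the means $a_i$, and the last stage of the construction corrects these means exactly.

### 4.3 The Price of Polynomial Time

**Theorem 3.** *There is $c>0$ with the following property. Let $m$ be even and $m/\varepsilon\le q\le e^{cm}$. Consider a transformation for one additive bidder, with $\mathcal X=\{0,1\}^m$, that uses at most $q$ queries and samples in expectation on every valid input and every bid. Then there are a prior and an $\varepsilon$-BIC, IR mechanism on which it loses revenue at least*
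$$c\,m\sqrt{\varepsilon/\log q}.$$

Unlike the lower bound of [15], this one holds for nearly truthful inputs and with every allocation feasible. The proof places two menus so that, from either one, the other cannot be found. Exact truthfulness then forces the transformation to treat them almost identically.

We combine this construction with three known ideas. These are priors with exponentially many well-separated types [10], amplification along a chain of instances [12], and the square-root revenue gain from slack in incentive constraints [3].

## 5 Applications

### 5.1 Repairing Learned Auctions

Suppose that each item can be allocated at most once, so that $\mathrm{Rev}(M,D')\le\mathrm{Wel}(M,D')\le m$.

**Corollary 1.** *In expected time $\Lambda^{O(k)}$, the mechanism $M$ can be made exactly BIC for $D$ with revenue and welfare loss $O(m\sqrt{n\varepsilon/k}+\sqrt{m\rho})$.*

*Proof.* Take $\eta^2=44n\varepsilon/k+2\rho/m$ in Theorem 2. If this quantity is at least 1, the claim holds for any $\eta$, because $M^*$ has nonnegative revenue and welfare. $\square$

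Any known upper bound can be used in place of $\rho$. Thus an efficient learner of $\varepsilon$-BIC auctions yields an efficient, exactly BIC mechanism with sample access. The learner may also be trained on an estimated model $D'$, which gives a polynomial-time counterpart, in our setting, of the robustness results in [6].

With $k=1$ and $\rho=0$, the sample bound alone answers Open Problem 1 of [16] for additive auctions with bounded payments. Independence across items is not needed.

### 5.2 The Trade-off Between Queries and Revenue

**Corollary 2.** *For one additive bidder, even $m$, and $\Lambda^C\le q\le e^{cm}$, the smallest worst-case revenue loss achievable with $q$ expected oracle calls lies between*
$$c\,m\sqrt{\frac{\varepsilon}{\log q}}\qquad\text{and}\qquad C\,m\sqrt{\frac{\varepsilon\log\Lambda}{\log q}}.$$

*Proof.* Apply Theorem 3, and Corollary 1 with $k=\lfloor\log q/(C\log\Lambda)\rfloor$. $\square$

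In this range, the classical loss $O(\sqrt{m\varepsilon})$ requires $e^{\Omega(m)}$ calls. The optimal loss with polynomially many calls is $\tilde\Theta(m\sqrt\varepsilon)$.

## 6 Conclusion and Future Directions

Approximately truthful multi-item auctions can be made exactly truthful in polynomial time. For one bidder, the cost of doing so is now known up to the square root of a logarithm.

Our polynomial has very high degree, so a practical version needs further work. We assume a regret bound at every type, whereas neural training usually controls average regret. Finally, our lower bound uses correlated values and one bidder. The optimal loss for independent items, and its dependence on $n$, remain open.

# Supplement

## 7 Proofs of Lemma 1 and Proposition 1

We drop the bidder index in this section.

### 7.1 Proof of Lemma 1

Run projected online gradient ascent on $[0,1]^m$ for $T=\lceil(m/\varepsilon)^2\rceil$ rounds, with step size $T^{-1/2}$. In round $t$, submit the current point $v_t$ to $M$ against fresh opponents from $D'$. Let $(x_t,p_t)$ be the bidder's allocation and payment, and use the affine reward
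$$f_t(v)=\langle v,y-x_t\rangle+p_t .$$
Return $T^{-1}\sum_tf_t(v_t)$, which lies in $[-2m,2m]$.

By the $\varepsilon$-BIC property,
$$\mathbb E[f_t(v_t)\mid v_t]\le\langle v_t,y\rangle-u(v_t)+\varepsilon\le c(y)+\varepsilon .$$
If $v^*$ attains the maximum defining $c(y)$, then
$$\mathbb E[f_t(v^*)\mid v_t]\ge\langle v^*,y\rangle-u(v^*)=c(y).$$
The gradient norms and the diameter of the cube are at most $\sqrt m$. The standard regret bound [28] therefore gives $\sum_tf_t(v_t)\ge\sum_tf_t(v^*)-m\sqrt T$. Taking expectations proves the lemma. $\square$

### 7.2 Proof of Proposition 1

Note that $\Lambda^{-2}\le\tau\le\varepsilon$ and $\tau\log K\le38\varepsilon/k$.

**(a)** The gradient of $G$ is the mean of $\nu_z$. The Hessian is the covariance of $\nu_z$ divided by $\tau$, so its norm is at most $m/\tau\le\Lambda^3$.

**(b)** Keeping only the summand at $0$ gives $G(z)\ge-(1-\eta)\bar c(0)\ge-\varepsilon$, by (1). For $Y\sim\nu_z$ we have
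$$G(z)=\mathbb E[\langle z,Y\rangle-(1-\eta)\bar c(Y)]+\tau\,\mathrm{Entropy}(\nu_z).$$
The entropy is at most $m\log K$. Jensen's inequality gives $\mathbb E\bar c(Y)\ge c(\mathbb EY)-\varepsilon$. The upper bound follows because $\varepsilon+38m\varepsilon/k\le\Delta$.

**(c)** Divide $[0,1]^m$ into closed cells of side $1/K$ whose lower corners are the points of $\mathcal Y$. On each cell, the concave function
$$\psi(y)=\big(\langle z,y\rangle-(1-\eta)c(y)\big)/\tau$$
varies by at most $m(3/\mu+1)/(\tau K)\le1$. Keep only the summand whose cell contains $\pi$. This gives $G(z)\ge\tau\psi(\pi)-\tau-\varepsilon$.

**(d)** We use two standard results.

* *Isoperimetry* [22]. Let $F$ be log-concave on a convex body of diameter $R$, partitioned into measurable sets $S_1,S_2,S_3$. Then $\int_{S_3}F\ge\frac{2\,\mathrm{dist}(S_1,S_2)}{R}\min\{\int_{S_1}F,\int_{S_2}F\}$.
* *Mixing* [27]. A lazy reversible chain with conductance at least $\varphi$ and smallest stationary probability $\nu_{\min}$ is within total variation $\zeta$ of stationarity after $O(\varphi^{-2}\log(1/(\zeta\nu_{\min})))$ steps.

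Let $w(y)$ be the summand in Definition 3, and put $B=e\Lambda^k$. Since $\varepsilon/\tau=k\log\Lambda$, the function $e^\psi$ is within a factor $B$ of $w(y)$ throughout the cell of $y$.

Fix $S\subset\mathcal Y$. Apply isoperimetry to $e^\psi$, with $S_3$ a shrinking neighborhood of the boundary between the cells of $S$ and those of $S^c$. In the limit, the integral of $e^\psi$ over this boundary is at least $2/\sqrt m$ times the smaller of the two volume integrals. Facets have area $K^{1-m}$ and cells have volume $K^{-m}$, so
$$\sum_{\substack{y\in S,\ y'\notin S\\ y,y'\text{ adjacent}}}\min\{w(y),w(y')\}\ge\frac{2}{B^2K\sqrt m}\min\{w(S),w(S^c)\}.$$

Consider the lazy Metropolis chain that proposes each neighbor with probability $1/(4m)$. By the last display, its conductance is at least $1/(2B^2Km^{3/2})$. The function $\psi$ varies by at most $K$ over the cube, so $\nu_{\min}\ge K^{-m}B^{-2}e^{-K}$. Hence $T=\Lambda^{O(k)}\log(2/\zeta)$ steps give error at most $\zeta/2$.

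To simulate a step, estimate each of the two required values of $\bar c$ by averaging $N$ fresh runs of Lemma 1. The map $t\mapsto\min\{1,e^t\}$ is 1-Lipschitz, so the acceptance probability changes by at most $4m/(\tau\sqrt N)$. Take $N=\lceil(8mT/(\tau\zeta))^2\rceil$. The simulated and exact chains can then be coupled to agree for $T$ steps with probability at least $1-\zeta/2$. $\square$

## 8 Proof of Proposition 2

### 8.1 Preliminary Bounds

The function $W$ is convex, with $\nabla W(\phi)=\mathbb E\,\mathrm{Opt}(\phi+\mu\xi)$. Its Hessian is $\mu^{-1}\mathbb E[\mathrm{Opt}(\phi+\mu\xi)\otimes\xi]$, so $\nabla W$ is $\ell$-Lipschitz with $\ell=\sqrt{nm}/\mu$. Moreover,
$$W(\phi)\ge\max_{x\in\mathcal X}\langle\phi,x\rangle,\qquad W(0)\le\mu nm,\qquad H_i\ge-\mu m.\tag{3}$$
The first inequality is Jensen's, and the second follows from $\mathbb E\|\xi\|_1\le nm$. For the third, take the optimal allocation for $(0,\phi_{-i})+\mu\xi$ and delete its $i$th row. The result is feasible and loses at most $\mu\|\xi_i\|_1$. Its weight does not depend on $\phi_i$.

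The entries of $\nabla W$ and $\nabla G_i$ lie in $[0,1]$, so (2) gives $\|\Phi_i(v)\|_\infty\le1/\mu$.

For $v\in Q$, Proposition 1(b) and (1) give $G_i(v)\le3m+\Delta\le42m$. Compare $\Phi_i(v)$ with $\phi=0$ in the definition of $U_i$. The argument for (3) shows that $H_i(\phi)\ge\frac\mu2|\phi|^2-\mu m$, and $G_i\ge-\varepsilon$. Therefore $\frac\mu2|\Phi_i(v)|^2\le44m$, that is,
$$\mu|\Phi_i(v)|\le\sqrt{88m\mu}.\tag{4}$$

### 8.2 The Allocation Rule

Let $h=\mu^9$, $T_0=\lceil(h\mu)^{-1}\log(1/(h\mu))\rceil$ and $T=2T_0$. Draw independent profiles $w^0,\dots,w^{T-1}$ from $D$.

Bidder $i$ has one *particle* for each sample $w_i^t$ and one for her bid. Every particle holds a state in $\mathbb R^m$, initially zero. In round $t=0,\dots,T-1$, do the following.

1. Let $\omega^t$ be the matrix of current states of the particles $w_1^t,\dots,w_n^t$. Retire these particles.
2. Update every remaining particle, using independent randomness for each. Suppose it belongs to bidder $i$ and has type $v$ and state $\phi$. Draw $x=\mathrm{Opt}((\phi,\omega^t_{-i})+\mu\xi)$. Draw $y$ from the sampler of Proposition 1(d), with $z=v-\phi$ and $\zeta=h\mu$. Replace $\phi$ by $\phi-hg$, where $g=\mu\phi+x_i-y$.

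Let $\phi^t$ be the matrix of states of the bid particles before round $t$. The rule $A$ returns $\mathrm{Opt}(\phi^T+\mu\xi)$ with a fresh $\xi$.

By induction, every state lies in $[-1/\mu,1/\mu]^m$. Hence $\|z\|_\infty\le3/\mu$ and $|g|^2\le4m$. There are at most $nT(T+1)$ updates, so the running time is $\Lambda^{O(k)}$.

### 8.3 Error for Random Bids

First let the bids $v$ be drawn from $D$. Put $d_i=\phi_i^t-\Phi_i(v_i)$ and $e_t=\sum_i\mathbb E|d_i|^2$. Let $g_i$ be the update direction of the bid particle of bidder $i$.

A particle influences no other particle until it is retired. Consequently, given $\omega^0,\dots,\omega^{t-1}$, the $2n$ pairs $(v_i,\phi_i^t)$ and $(w_i^t,\omega_i^t)$ are independent, and the two pairs of each bidder have the same law. We may therefore replace $\omega_{-i}^t$ by $\phi_{-i}^t$ when computing $\mathbb E\langle d_i,g_i\rangle$. The bias of the sampler contributes at most $\zeta\|d_i\|_1\le2hm$. Thus
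$$\mathbb E\langle d_i,g_i\rangle\ge\mathbb E\big\langle d_i,\ \mu\phi_i^t+\nabla_iW(\phi^t)-\nabla G_i(v_i-\phi_i^t)\big\rangle-2hm .$$
Since $v_{-i}$ is independent of $(v_i,d_i)$, equation (2) gives
$$0=\mathbb E\big\langle d_i,\ \mu\Phi_i(v_i)+\nabla_iW(\Phi(v))-\nabla G_i(v_i-\Phi_i(v_i))\big\rangle .$$
Subtract, and sum over $i$. Gradients of convex functions are monotone, so $\sum_i\mathbb E\langle d_i,g_i\rangle\ge\mu e_t-2hnm$. Expanding $|d_i-hg_i|^2$ yields
$$e_{t+1}\le(1-2h\mu)e_t+8h^2nm .$$
Since $e_0\le nm/\mu^2$ and $(1-h\mu)^{T_0}\le h\mu$, we obtain
$$\mathbb E|\omega^t-\Phi(w^t)|^2=e_t\le5hnm/\mu\qquad(T_0\le t<T).\tag{5}$$

### 8.4 Error for Every Bid

Now fix a bidder $i$ and a bid $v\in Q$. Put $d=\phi_i^t-\Phi_i(v)$ and $r_t=\mathbb E|d|^2$.

Replacing $\omega_{-i}^t$ by $\Phi_{-i}(w_{-i}^t)$ changes $\mathbb E\langle d,g_i\rangle$ by at most $\ell\sqrt{r_te_t}$. The profile $w^t$ is independent of $\phi_i^t$. After the replacement, the mean direction is therefore $\nabla H_i(\phi_i^t)-\nabla G_i(v-\phi_i^t)$, up to the bias of the sampler. Strong convexity and (2) give
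$$\mathbb E\langle d,g_i\rangle\ge\mu r_t-\ell\sqrt{r_te_t}-2hm .$$
Using $2\ell\sqrt{r_te_t}\le\mu r_t+\ell^2e_t/\mu$, we get
$$r_{t+1}\le(1-h\mu)r_t+h\ell^2e_t/\mu+8h^2m .$$
Start from $r_{T_0}\le4m/\mu^2$ and apply (5). This gives $r_T\le17h(nm)^2/\mu^5$, for every bidder and every bid. It follows that
$$\big|a_i(v)-\mathbb E\nabla_iW(\Phi_i(v),\Phi_{-i}(v_{-i}))\big|\le\ell\sqrt{17nh(nm)^2/\mu^5}\le5(nm)^2\mu\le\sqrt\mu .$$
By (2), the expectation on the left equals $\nabla U_i(v)-\mu\Phi_i(v)$. Together with (4),
$$|a_i(v)-\nabla U_i(v)|\le\sqrt\mu\,(1+\sqrt{88m})\le\delta.\qquad\square$$

## 9 Proof of Theorem 2

We first state two lemmas and deduce the theorem. Define the ideal payment
$$p_i^\circ(v)=\langle v,\nabla U_i(v)\rangle-U_i(v)+U_i(0).$$

**Lemma 2.** *Let $\mathcal E=n(\Delta+4\varepsilon)+2\rho$. For $v\sim D$,*
$$\sum_i\mathbb Ep_i^\circ(v_i)\ge(1-\eta)\mathrm{Rev}(M,D')-\frac{\mathcal E}\eta,\qquad\sum_i\mathbb E\langle v_i,\nabla U_i(v_i)\rangle\ge\mathrm{Wel}(M,D')-\frac{\mathcal E}\eta .$$

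**Lemma 3.** *There is a mechanism that is BIC for $D$, is ex post IR, has nonnegative interim payments, and runs in expected time $\Lambda^{O(k)}$. At every type $v\in[0,1]^m$, its interim payment is within $\varepsilon$ of $p_i^\circ(v)$, and its interim value is within $\varepsilon$ of $\langle v,\nabla U_i(v)\rangle$.*

Theorem 2 follows because $\mathcal E+n\varepsilon\le44nm\varepsilon/k+2\rho$. $\square$

### 9.1 Proof of Lemma 2

Couple $v_i\sim D_i$ and $v_i'\sim D_i'$ optimally, independently across bidders. Write $y_i=\nabla U_i(v_i)$, $\Phi_i=\Phi_i(v_i)$ and $z_i=v_i-\Phi_i$. Let $\mathrm{Rev}$ and $\mathrm{Wel}$ refer to $(M,D')$, and put
$$S=\sum_i\mathbb E\langle v_i,y_i\rangle,\qquad R=\sum_i\mathbb Ec_i(y_i).$$

By (2), $y_i=\nabla G_i(z_i)$. Proposition 1(b,c) and (1) then give
$$\langle z_i,y_i\rangle-(1-\eta)c_i(y_i)\ge\langle z_i,\pi_i(v_i')\rangle-(1-\eta)P_i(v_i')-\Delta-2\varepsilon.\tag{6}$$

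Let $x'$ be the allocation of $M$ at $v'$. By (2), independence across bidders, convexity of $W$ and (3),
$$\sum_i\mathbb E\langle\Phi_i,y_i-\pi_i(v_i')\rangle\ge\mathbb E\langle\Phi,\nabla W(\Phi)-x'\rangle\ge\mathbb E[W(\Phi)-W(0)-\langle\Phi,x'\rangle]\ge-n\varepsilon .$$
Also $\sum_i\mathbb E\langle v_i,\pi_i(v_i')\rangle\ge\mathrm{Wel}-\rho$. Summing (6) and taking expectations therefore yields
$$S-(1-\eta)R\ge\mathrm{Wel}-(1-\eta)\mathrm{Rev}-n(\Delta+3\varepsilon)-\rho.\tag{7}$$

In the other direction, $\langle v_i,y_i\rangle-c_i(y_i)\le u_i(v_i)\le u_i(v_i')+\|v_i-v_i'\|_1$. Since $M$ is $\varepsilon$-BIC,
$$S-R\le\mathrm{Wel}-\mathrm{Rev}+n\varepsilon+\rho.\tag{8}$$
Subtracting (8) from (7) gives $R\ge\mathrm{Rev}-\mathcal E/\eta$. Substituting this into (7) gives $S\ge\mathrm{Wel}-\mathcal E/\eta$.

It remains to compare payments with $R$. Convexity, $H_i(0)=0$ and (2) imply $H_i(\Phi_i)\le\langle\Phi_i,y_i\rangle$. Adding the upper bound of Proposition 1(b) gives
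$$U_i(v_i)\le\langle v_i,y_i\rangle-(1-\eta)c_i(y_i)+\Delta .$$
By (3) and Proposition 1(b), $U_i(0)\ge-\mu m-\varepsilon\ge-2\varepsilon$. Hence
$$\sum_i\mathbb Ep_i^\circ(v_i)\ge(1-\eta)R-\mathcal E\ge(1-\eta)\mathrm{Rev}-\mathcal E/\eta.\qquad\square$$

### 9.2 Proof of Lemma 3

We construct an exactly convex function whose gradient has a bounded unbiased estimator. We then implement that gradient by discarding items. Bernoulli factories are used for a similar purpose in [5]. Fix a bidder and drop her index.

**An exactly convex potential.** For $v\in Q$, let
$$f(v)=\int_0^1\langle v,a(tv)\rangle\,dt,\qquad e(v)=f(v)-U(v)+U(0).$$
Proposition 2 gives $|e|\le2m\delta$. One run of $A$, at a uniform $t$ and against fresh opponents from $D$, gives an unbiased estimator of $f(v)$ bounded by $2m$.

Let $Z$ have independent coordinates with density $(\sigma-|t|)_+/\sigma^2$. For $v\in[0,1]^m$ write $f_\sigma(v)=\mathbb Ef(v+Z)$, and define $e_\sigma$ and $U_\sigma$ in the same way. Differentiating the density gives
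$$\partial_jf_\sigma(v)=\sigma^{-1}\mathbb E[f(v+Z^+)-f(v+Z^-)].\tag{9}$$
Here $Z^+$ and $Z^-$ are obtained by making the $j$th coordinate uniform on $[0,\sigma]$ and on $[-\sigma,0]$, respectively.

Formula (9) also holds for $e$, so $|\partial_je_\sigma|\le4m\delta/\sigma$. Translating the density of $Z^\pm$ by a vector $w$ changes it by at most $2\|w\|_1/\sigma$ in $L^1$. Therefore $\nabla e_\sigma$ is Lipschitz with constant $8m^2\delta/\sigma^2\le\gamma$. By the smoothness of $U$,
$$|\partial_jf_\sigma(v)-a_j(v)|\le\Lambda^3\sigma\sqrt m+4m\delta/\sigma+\delta\le\gamma .$$

Set $\beta=8nm\gamma<1$ and define
$$F(v)=(1-\beta)f_\sigma(v)+\frac\gamma2|v|^2+2\gamma\sum_jv_j,\qquad b=\nabla F .$$
The function $U_\sigma$ is convex, and the quadratic term dominates the curvature of $e_\sigma$. Hence $F$ is convex on $[0,1]^m$. Moreover,
$$(1-\beta)a_j(v)+\gamma\le b_j(v)\le(1-\beta)a_j(v)+4\gamma.\tag{10}$$

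**Allocation.** With probability $1-\beta$, run $A$ on the bids. Otherwise give one uniformly chosen item to one uniformly chosen bidder. Under this tentative rule, a bidder reporting $v$ receives item $j$ with probability
$$s_j(v)=(1-\beta)a_j(v)+8\gamma .$$
Let her keep it with probability $b_j(v)/s_j(v)$, using fresh randomness. The result is feasible by downward closure, and its interim allocation is exactly $b$.

We now implement the keeping decision. By (9) and fresh simulations of the tentative rule, $b_j(v)$ and $s_j(v)-b_j(v)$ have unbiased estimators bounded in absolute value by $B=\Lambda^7$. By (10), both means are at least $\gamma$.

Huber [21] shows that if $2p\le1-\theta$ for a known $\theta>0$, then a coin of bias $2p$ can be simulated from a coin of bias $p$ with $O(1/\theta)$ expected flips and operations. An estimator bounded by $B$ with mean $\alpha\ge\gamma$ yields a coin of bias $p=(1-\alpha/B)/2$. Doubling and complementing gives a coin of bias $\alpha/B$, using $O(B/\gamma)$ estimates in expectation.

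We thus have coins of biases $b_j/B$ and $(s_j-b_j)/B$. Run the Bernoulli race of [11]: choose one of the two uniformly, flip it, and repeat until a flip shows heads. The first coin wins with probability exactly $b_j/s_j$. The expected number of rounds is $2B/s_j\le B/\gamma$. The total expected time is therefore $\Lambda^{O(k)}$.

**Payments.** We use the estimator of [2]. Suppose the bidder reports $v$ and receives $x$. Draw a uniform $t\in[0,1]$ and simulate the whole allocation rule with her bid replaced by $tv$ and with fresh opponents. If she receives $x'$ in the simulation, charge her $\langle v,x-x'\rangle\in[-m,m]$.

A truthful bidder has realized utility $\langle v,x'\rangle\ge0$. Her interim payment is
$$\int_0^1\langle v,b(v)-b(tv)\rangle\,dt=\langle v,\nabla F(v)\rangle-F(v)+F(0)\ge0.\tag{11}$$
A bidder of type $v$ who reports $v'$ has expected utility
$$F(v')+\langle v-v',\nabla F(v')\rangle-F(0)\le F(v)-F(0),$$
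with equality at $v'=v$. The mechanism is therefore BIC.

Finally, (10) gives $\|b-\nabla U\|_\infty\le\beta+4\gamma+\delta\le13nm\gamma$. The ideal payment is the integral in (11) with $\nabla U$ in place of $b$. So payments and values differ from their ideal counterparts by at most $26nm^2\gamma\le\varepsilon$. $\square$

## 10 Proof of Theorem 3

The notation of this section is independent of Table 1. Write $m=2d$ and set
$$\kappa=10^{-4},\qquad r=\lceil100\log q\rceil,\qquad\lambda=\kappa\varepsilon/r,\qquad N=\lceil q^5\rceil .$$
For small enough $c$, the condition $m/\varepsilon\le q\le e^{cm}$ forces $m$ and $q$ to be large. It gives $100\le r\le\kappa d/64$, $\lambda\le10^{-6}$, and
$$6mqe^{-r/8}\le\lambda r,\qquad 2mq/N\le\lambda d,\qquad 2mNe^{-9d/32}\le\lambda d.\tag{12}$$

### 10.1 The Instances

The first $d$ items generate revenue. The last $d$ items have very small values under the prior and serve as a tag. For $v\in[0,1]^m$, let $t(v)$ be the mean of its first $d$ coordinates, and let $w$ be the vector of its last $d$ coordinates. Put
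$$\chi_j(v)=\frac{2\min\{w_j,\lambda\}}\lambda-1\in[-1,1],\qquad E(v)=\sum_j\Big(\frac{\min\{w_j,\lambda\}}2+(w_j-\lambda)_+\Big).$$
For $s\in\{\pm1\}^d$, define the type $\theta(t,s)=(t\mathbf 1,\lambda(\mathbf 1+s)/2)$. It satisfies $\chi(\theta(t,s))=s$.

Let $g_0(t)=\mathbb E(t-p)_+$, where $p$ is uniform on $[1/4,1/2]$. Let $\mathcal G$ be the set of convex functions $g$ with slopes in $[0,1]$ and $g_0\le g\le g_0+\lambda/64$. For $g\in\mathcal G$, define the *menus*
$$L_{s,g}(v)=d\,g(t(v))+E(v)+\frac\lambda4\langle s,\chi(v)\rangle,\qquad L_0(v)=d\,g_0(t(v))+E(v)+\frac{3\lambda d}{16}.$$
These functions are convex and at most $m$, and $L_0\ge0$. The vector $\nabla L$ of right partial derivatives lies in $[0,1]^m$ and is a subgradient. Also,
$$\langle s,\chi(v)\rangle<11d/16\quad\Longrightarrow\quad L_{s,g}(v)<L_0(v).\tag{13}$$

To *run* a menu $L$ at the bid $v$, allocate items independently with probabilities $\nabla L(v)$ and charge $\langle v,\nabla L(v)\rangle-L(v)$. A bidder of type $v'$ then obtains expected utility at most $L(v')$, with equality if $v'=v$. Given a list of menus containing $L_0$, the associated *pure mechanism* runs the menu with the largest value at the bid, breaking ties by position. It is BIC and IR, with payments in $[-m,m]$.

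Draw $s^1,\dots,s^N$ uniformly from $\{\pm1\}^d$. Draw $t_1,\dots,t_N$ from the law on $[1/4,1/2]$ that has $\Pr(t\ge p)=1/(4p)$ for $p$ in this interval. All draws are independent. With $\alpha=\sqrt{\lambda/128}$, put
$$g_t(t')=\max\{g_0(t'),\ g_0(t)+g_0'(t+\alpha)(t'-t)\}.$$
Since $g_0'$ is 4-Lipschitz, $g_t-g_0\le2\alpha^2=\lambda/64$. Thus $g_t\in\mathcal G$.

Let $M$ be the pure mechanism with menus $L_0$ and $L_{s^l,g_{t_l}}$ for $l\le N$. Let $D$ be uniform on the types $\theta(t_l,s^l)$, and let $M^*$ be the output of the transformation on $(M,D)$.

**Lemma 4.** $\mathbb E\,\mathrm{Rev}(M,D)\ge d/4+d\sqrt\lambda/34-2\lambda d$.

To study $M^*$, let $D^-$ be the prior with the first type removed. For $g\in\mathcal G$, replace the first tagged menu of $M$ by $L_{s^1,g}$, and run the transformation with samples from $D^-$. Let $V(t;g)$ be the truthful utility of $\theta(t,s^1)$ in the resulting mechanism, averaged over all the random draws. As a function of $t\in[0,1]$, it is convex and nonnegative, with slopes in $[0,d]$.

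**Lemma 5.** *For every $g\in\mathcal G$ and $t\in[0,1]$, we have $|V(t;g)-V(t;g_0)|\le\kappa\lambda d/16$.*

**Lemma 6.** $\mathbb E\,\mathrm{Rev}(M^*,D)\le d/4+d\sqrt\lambda/100+2\lambda d$.

By Lemmas 4 and 6, the expected loss is at least
$$d\sqrt\lambda\,\big(1/34-1/100-4\sqrt\lambda\big)\ge d\sqrt\lambda/100 .$$
Some realization of $(M,D)$ has at least this loss. Since $\lambda=\kappa\varepsilon/r$, Theorem 3 follows. $\square$

### 10.2 Proof of Lemma 4

By symmetry it suffices to consider the type $\theta(t_1,s^1)$. By Hoeffding's inequality, $\langle s^l,s^1\rangle\le3d/4$ for all $l\ne1$, except with probability $Ne^{-9d/32}$. On this event $M$ runs the first tagged menu. By (12), the exceptional event costs at most $\lambda d$ in expectation.

At $t=t_1$, the first tagged menu charges at least
$$d\,[\,t\,g_0'(t+\alpha)-g_0(t)\,]-\lambda d .$$
Every posted price in $[1/4,1/2]$ earns $1/4$, so $\mathbb E[tg_0'(t)-g_0(t)]=1/4$. The difference $g_0'(t+\alpha)-g_0'(t)$ is nonnegative. It equals $4\alpha$ when $t\le3/8$, which has probability $1/3$. Since $t\ge1/4$, the expected gain is at least $d\alpha/3\ge d\sqrt\lambda/34$. $\square$

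### 10.3 Proof of Lemma 5

We first show that, for $g,g'\in\mathcal G$,
$$d\,\|g-g'\|_\infty\le\varepsilon\quad\Longrightarrow\quad|V(t;g)-V(t;g')|\le2\lambda r.\tag{14}$$
In this subsection, primes label a second menu and do not denote derivatives.

Let $s=s^1$. Obtain $s'$ by flipping the coordinates of $s$ in an independent, uniformly random set $I$ of size $r$. Then $s'$ is also uniform and independent of $I$.

Define a *hybrid mechanism* in which the first tagged position holds both $L_{s,g}$ and $L_{s',g'}$. At a bid $v$, it discards the one whose tag has the smaller inner product with $\chi(v)$, breaking ties in a fixed way. It then acts as the pure mechanism for the remaining list. The discarded menu exceeds the retained one at $v$ by at most $\varepsilon$. Hence the hybrid is $\varepsilon$-BIC and IR.

Applied to the hybrid and $D^-$, the transformation must return a BIC mechanism. The truthful utility of a BIC mechanism is 1-Lipschitz in $\ell_1$. Its values at $\theta(t,s)$ and $\theta(t,s')$ therefore differ by at most $\lambda r$.

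Now compare the run at $\theta(t,s)$ with the *pure run* that defines $V(t;g)$, using the same randomness. The pure run is independent of $I$. By (13), the two input mechanisms can differ at a query $v$ only if
$$\langle s',\chi(v)\rangle\ge\max\{\langle s,\chi(v)\rangle,\ 11d/16\}.$$
This implies
$$\langle s,\chi(v)\rangle\ge11d/16-2r\ge d/2\qquad\text{and}\qquad\sum_{j\in I}s_j\chi_j(v)\le0 .$$
For a fixed $v$, the numbers $s_j\chi_j(v)$ then lie in $[-1,1]$ and have mean at least $1/2$. By Hoeffding's inequality for sampling without replacement [19], the second event has probability at most $e^{-r/8}$. Summing over the queries of the pure run, the two runs differ with probability at most $qe^{-r/8}$.

The same argument compares the run at $\theta(t,s')$ with the pure run for $(s',g')$, whose expected utility is $V(t;g')$. Realized utilities lie in $[-m,2m]$. Therefore
$$|V(t;g)-V(t;g')|\le\lambda r+6mqe^{-r/8}\le2\lambda r,$$
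which is (14).

Finally, join $g_0$ to $g$ inside the convex set $\mathcal G$ by $J=\lceil\kappa d/(64r)\rceil\le\kappa d/(32r)$ equal steps. Each step meets the hypothesis of (14), because $d\lambda/(64J)\le\varepsilon$. The total change in $V$ is at most $2\lambda rJ\le\kappa\lambda d/16$. $\square$

### 10.4 Proof of Lemma 6

Again it suffices to bound the expected payment of $\theta(t_1,s^1)$. A sample from $D$ can be obtained from a sample from $D^-$ by replacing it, with probability $1/N$, by the first type. Running the transformation with $D^-$ therefore changes the expected payment by at most $2mq/N\le\lambda d$.

Condition on $t_1=t$. Put $V_0=V(\cdot\,;g_0)$, $\Gamma=\kappa\lambda d/16$ and $\vartheta=\sqrt{\kappa\lambda}/4$. Let $a$ be the expected number of the first $d$ items that the bidder receives. It is a subgradient of $V(\cdot\,;g_t)$ at $t$. By Lemma 5 and convexity,
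$$a\le\frac{V(t+\vartheta;g_t)-V(t;g_t)}\vartheta\le V_0'(t+\vartheta)+\frac{2\Gamma}\vartheta,$$
where $V_0'$ is the right derivative.

The tag items are worth at most $\lambda d$, and $t\le1/2$. Since payment is value minus utility, the expected payment is at most
$$ta+\lambda d-V(t;g_t)\le\big[(t+\vartheta)V_0'(t+\vartheta)-V_0(t+\vartheta)\big]+\vartheta d+\frac\Gamma\vartheta+\Gamma+\lambda d .$$

The bracket is the payment of type $t+\vartheta$ in a fixed truthful, IR, single-parameter mechanism with supply $d$. A posted price is optimal for one single-parameter buyer [23]. The mean of the bracket over $t$ is therefore at most
$$d\,\sup_pp\Pr(t+\vartheta\ge p)\le d\,(1/4+\vartheta).$$
The lemma follows because $2\vartheta d+\Gamma/\vartheta+\Gamma\le d\sqrt{\kappa\lambda}=d\sqrt\lambda/100$. $\square$
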